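\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assA}{Assumption A}
\newtheorem*{modN}{Model N}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\hk}{\widehat k}
\newcommand{\hs}{\widehat s}
\newcommand{\oT}{\overline T}
\newcommand{\Pto}{\overset{\P}{\longrightarrow}}
\DeclareMathOperator{\AIC}{AIC}
\DeclareMathOperator{\QAIC}{QAIC}
\DeclareMathOperator{\MSEIC}{MSEIC}
\DeclareMathOperator{\BIC}{BIC}
\DeclareMathOperator{\BICU}{BICU}
\DeclareMathOperator{\BICL}{BICL}
\DeclareMathOperator{\IC}{IC}
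\DeclareMathOperator{\pen}{pen}

\title{Which threshold do information criteria\\ for extreme directions select?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extreme directions of a regularly varying random vector can be estimated by a two-step procedure in which an information criterion chooses both the number $k$ of exceedances and the number of directions. Consistency has so far been studied for deterministic $k$. We analyse the complete procedure for the AIC of Meyer and Wintenberger and for the QAIC, MSEIC and BIC of Butsch and Fasen-Hartmann. In fixed dimension, the order of the selected $k$ does not depend on the distribution: it is $\sqrt{n\log n}$ for the AIC and QAIC, and that of the largest candidate for the BIC and MSEIC. In growing dimension the criteria can detect bias through the number of distinct directions in the sample. We give conditions under which the BIC adapts to an unknown bias rate and recovers the extreme directions. For a vector with arbitrary spectral measure and tail index $\alpha$, extended to dimension $d$ by exponential noise, there is a sharp transition. The BIC is consistent if $d-\frac{\alpha}{1+\alpha}\log_2 n\to+\infty$, and its estimate diverges if this difference tends to $-\infty$. Thus adding pure noise can make the procedure consistent. In the same model the AIC and QAIC are consistent if and only if $\alpha\ge1$ and $d/\log n\to\infty$, and the MSEIC is never consistent.
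\end{abstract}

\section{Introduction}

A basic task in multivariate extreme value statistics is to find the groups of components of a random vector $X\in\R_+^d$ that can be large together. Methods for this task include those of Goix, Sabourin and Cl\'emen\c con \cite{GSC} and Simpson, Wadsworth and Tawn \cite{SWT}; see Engelke and Ivanovs \cite{EI} for a survey. They use only the $k$ most extreme of $n$ observations, and their output depends on $k$.

Meyer and Wintenberger \cite{MW21,MW24} assign a direction $\beta\subseteq\{1,\dots,d\}$ to each extreme observation by Euclidean projection onto the simplex. Some observed directions keep positive probability as the threshold grows. These are the \emph{extreme directions}, and the others are \emph{bias directions}. The algorithm MUSCLE of \cite{MW24} uses an Akaike information criterion (AIC) twice: to estimate the number $s^*$ of extreme directions for each $k$ (\emph{bias selection}), and then to choose $k$ (\emph{threshold selection}).

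Butsch and Fasen-Hartmann \cite{BF25} add a quasi-Akaike criterion (QAIC), a mean squared error criterion (MSEIC) and two Bayesian criteria (BICU, BICL), each with both steps. For fixed $d$, and bias directions of asymptotically equal probability, they show that bias selection is consistent for the QAIC and the Bayesian criteria but not for the other two. In \cite{BF26} they let $d\to\infty$ and obtain consistency conditions for all five, assuming among other things that the largest count of a bias direction converges to a constant. In both papers the consistency theorems concern a deterministic sequence $k_n=o(n)$.

Threshold selection is left out of the consistency analysis in \cite{BF25} because no threshold is the true one. One can nevertheless ask: \emph{which threshold do the criteria select, and is bias selection consistent at that threshold?} To our knowledge this has not been studied. The closest analogue is the analysis of a popular univariate selection rule by Drees, Jan{\ss}en, Resnick and Wang \cite{DJRW}. There are also rules for the tail index that are designed to be adaptive \cite{DK,BT,LST}. These compare estimates across thresholds, whereas the information criteria examine one threshold at a time.

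It turns out that the criteria mainly count the distinct directions in the sample (Proposition~\ref{prop:occ}). In fixed dimension this count is bounded, and the penalties alone determine the order of the selected $k$ (Theorems~\ref{th:det} and~\ref{th:fixed}). In high dimension, almost every observation in a bias direction may have a direction of its own. The count then measures the total bias, much as the number of singletons measures the unseen mass in Good's estimator \cite{Good}. This leads to a consistency theorem for the complete two-step procedure (Theorem~\ref{th:high}).

We locate the transition between the two regimes in a model with tail index $\alpha$, an arbitrary spectral measure and a growing number of noise coordinates. For $d\to\infty$, $d=n^{o(1)}$, and a geometric grid of candidates for $k$, the outcome is as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Criterion & The two-step estimator of $s^*$ is consistent\\
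\midrule
BICU, BICL & if $d-\frac{\alpha}{1+\alpha}\log_2n\to+\infty$, and not if it tends to $-\infty$\\[2pt]
AIC, QAIC & if and only if $\alpha\ge1$ and $d/\log n\to\infty$\\[2pt]
MSEIC & never\\
\bottomrule
\end{tabular}
\end{center}

\subsection*{Structure of the paper}
Section~\ref{sec:pre} defines the criteria and relates them to occupancy statistics. Sections~\ref{sec:fixed} and~\ref{sec:high} treat fixed and growing dimension. Section~\ref{sec:phase} establishes the transition, and Section~\ref{sec:con} concludes. All proofs are in the appendix.

\subsection*{Notation}
We write $\|\cdot\|$ for the $L_1$-norm and $x_+=\max(x,0)$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$, $k$ or $t$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. The relation $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$.

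\section{Preliminaries}\label{sec:pre}

\subsection{Extreme directions and bias directions}

For $x\in\R^d_+$ and $0<u<\|x\|$, let $\lambda>0$ solve $\sum_i(x_i-\lambda)_+=u$. The Euclidean projection of $x/u$ onto the unit simplex has coordinates $(x_i-\lambda)_+/u$. Its support
\[
\beta(x,u):=\{i:x_i>\lambda\}
\]
is the \emph{direction} of $x$ at level $u$. Let $X$ be regularly varying with index $\alpha>0$ and spectral vector $\Theta$, and let $R$ be independent of $\Theta$ with $\P(R>y)=y^{-\alpha}$, $y\ge1$. By \cite[Proposition 2]{MW21},
\[
\P(\beta(X,u)=\beta\mid\|X\|>u)\longrightarrow p(\beta):=\P(\beta(R\Theta,1)=\beta),\qquad u\to\infty .
\]
The set of extreme directions is $\cS:=\{\beta:p(\beta)>0\}$, and $s^*:=|\cS|$. We assume throughout that $s^*\ge2$ and that $\|X\|$ has a continuous distribution. For $t\in(0,1)$, let $u(t)$ be the smallest $u$ with $\P(\|X\|>u)=t$, and put
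\[
p_t(\beta):=\P\big(\beta(X,u(t))=\beta\mid\|X\|>u(t)\big),\qquad
\varepsilon(t):=\sum_{\beta\notin\cS}p_t(\beta).
\]
We call $\varepsilon(t)$ the \emph{bias mass}.

Order $n$ independent copies of $X$ so that $\|X_{(1)}\|>\dots>\|X_{(n)}\|$, and define
\[
T_\beta(k):=\big|\{i\le k:\beta(X_{(i)},\|X_{(k+1)}\|)=\beta\}\big|,\qquad B(k):=\sum_{\beta\notin\cS}T_\beta(k).
\]
Let $r=r(k)$ be the number of positive counts and $T_1\ge\dots\ge T_r$ their ordered values. For $s<r$, let $\oT_s$ be the mean of $T_{s+1},\dots,T_r$. Terms involving $\oT_r$ are read as zero.

\subsection{The information criteria}

We use the criteria as stated in \cite{BF25}, with the observed number $r(k)$ of directions, as in the implementation there and in \cite{BF26}. The negative multinomial log-likelihood of the model with $s$ extreme directions is
\[
\ell_k(s):=-\log k!+\sum_{j\le r}\log T_j!-\sum_{j\le s}T_j\log\frac{T_j}{k}-\sum_{j>s}T_j\log\frac{\oT_s}{k}.
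\]
The criteria for bias selection are
\begin{align*}
\AIC_k(s)&:=\ell_k(s)+s,\\
\QAIC_k(s)&:=r(1+\log2\pi)+\textstyle\sum_{j\le s}\log T_j+(r-s)\log\oT_s+s,\\
\MSEIC_k(s)&:=\textstyle\sum_{j>s}(T_j-\oT_s)^2/\oT_s+2s,\\
\BICU_k(s)&:=2\ell_k(s)+2s\log k+s\log\tfrac{r}{2\pi(r-s)},\\
\BICL_k(s)&:=2\ell_k(s)+s\log k+s\log\tfrac{k}{2\pi T_1}.
\end{align*}
Here $1\le s\le r$, except that $s\le r-1$ for the BICU; if $r=1$ we set $\BICU_k(1):=2\log k$. We write BIC for either Bayesian criterion. The criteria for threshold selection are
\begin{align*}
G_{\AIC}(k)&:=\frac{\min_s\AIC_k(s)}{k}+\frac kn,&
G_{\QAIC}(k)&:=\frac{\min_s\QAIC_k(s)}{2k}+\frac kn,\\
G_{\BIC}(k)&:=\frac{\min_s\BIC_k(s)+2\log n}{k},&
G_{\MSEIC}(k)&:=\min_s\MSEIC_k(s)+\frac nk .
\end{align*}
Let $K\subseteq\{7,\dots,n-1\}$ be a set of candidates; the restriction $k>2\pi$ keeps the Bayesian penalties positive. For a criterion $\IC$, let $\hk=\hk_{\IC}$ be any minimizer of $G_{\IC}$ over $K$, and $\hs$ any minimizer of $\IC_{\hk}$. The set $\widehat\cS$ consists of the directions with the $\hs$ largest counts at $\hk$. The procedure is \emph{consistent} if $\P(\hs=s^*)\to1$.

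\subsection{The criteria as occupancy statistics}

Define $H=H(k):=\sum_\beta\log(1+T_\beta(k))$. Clearly
\begin{equation}\label{eq:H}
\max\{r\log2,\log(1+k)\}\le H\le r\log n .
\end{equation}

\begin{proposition}\label{prop:occ}
For every sample with distinct positive norms and every $7\le k<n$,
\begin{enumerate}[(a)]
\item $\max\{1,\tfrac12(H-\log k)\}\le\min_s\AIC_k(s)\le\tfrac12(H-\log k)+2r$,
\item $H\le\min_s\QAIC_k(s)\le H+4r$,
\item $\max\{H,2\log n\}\le kG_{\BIC}(k)\le7r\log n$,
\item $0\le\min_s\MSEIC_k(s)\le2r$.
\end{enumerate}
\end{proposition}

Up to logarithmic factors, the BIC therefore minimizes $r(k)/k$, and the AIC and QAIC minimize $r(k)/k+k/n$.

\section{Threshold selection in fixed dimension}\label{sec:fixed}

Since $r(k)<2^d$, the selected threshold obeys bounds that hold for any data.

\begin{theorem}\label{th:det}
For every sample with distinct positive norms the following statements hold.
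\begin{enumerate}[(a)]
\item $\hk_{\BIC}\ge2^{-d-2}\max K$ and $\hk_{\MSEIC}\ge2^{-d-1}\max K$.
\item Suppose $K$ meets $[\sqrt{n\log n},a\sqrt{n\log n}]$, and put $M=2^{d+1}+a$. Then $\hk_{\AIC}$ and $\hk_{\QAIC}$ lie in $[M^{-1}\sqrt{n/\log n},\,M\sqrt{n\log n}]$.
\end{enumerate}
\end{theorem}

For the Akaike-type criteria the upper bound gives the correct order, and the constant can be identified.

\begin{theorem}\label{th:fixed}
Let the distribution of $X$ be fixed. Suppose that for every $x>0$ the sets $K=K_n$ contain points $k_n\sim x\sqrt{n\log n}$, as is the case for $K_n=\{7,\dots,n-1\}$.
\begin{enumerate}[(a)]
\item For the AIC and the QAIC, $\hk\asymp\sqrt{n\log n}$ w.h.p.
\item Suppose that $\rho_\beta:=\lim_{t\downarrow0}\log p_t(\beta)/\log t\in[0,\infty]$ exists for every direction, where $\log0=-\infty$. With $\sigma:=\sum_\beta(1-\rho_\beta)_+$,
\[
\frac{\hk_{\AIC}}{\sqrt{n\log n}}\Pto\frac{\sqrt{\sigma-1}}2,\qquad
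\frac{\hk_{\QAIC}}{\sqrt{n\log n}}\Pto\frac{\sqrt\sigma}2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\
\begin{enumerate}[(a)]
\item If all directions are extreme, then $\sigma=2^d-1$. For $d=2$ this gives $\hk_{\AIC}\sim\sqrt{n\log n/2}$, both when $p_t=p$ for all $t$ and when $p_t\to p$ arbitrarily slowly.
\item If $d$ is fixed and $\max K\asymp n$, then the BIC and the MSEIC select $\hk\asymp n$. Their own thresholds thus never satisfy the hypothesis $k_n/n\to0$ of the consistency results in \cite{BF25}.
\end{enumerate}
\end{remark}

\section{Threshold selection in high dimensions}\label{sec:high}

From now on the distribution of $X$ and its dimension $d=d_n$ depend on $n$, while $s^*$ is fixed. The candidates form a geometric grid,
\begin{equation}\label{eq:grid}
K_n:=\{\lfloor a^j\rfloor:j\in\mathbb N\}\cap[7,\kappa n],
\end{equation}
with arbitrary constants $a>1$ and $\kappa\in(0,1/2]$. The expected count of $\beta$ at level $u(t)$ is $e_t(\beta):=nt\,p_t(\beta)$. We put
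\[
\Psi(t):=\sum_\beta\log(1+e_t(\beta)),\qquad \nu(t):=\sum_{\beta\notin\cS}e_t(\beta)^2 .
\]

\begin{assA}
There are $\rho>0$, $\gamma\in(0,1)$, $c_0>0$ and a sequence $k_n^*=n^{\gamma+o(1)}$ such that, with $t_n^*:=k_n^*/n$, the following hold.
\begin{enumerate}[({A}1)]
\item For every $C$ and all large $n$, $p_t(\beta)\ge c_0$ for all $\beta\in\cS$ and $t\le Ct_n^*$.
\item $k_n^*\,\varepsilon(xt_n^*)/\log n\to x^\rho$, locally uniformly in $x>0$.
\item $\nu(xt_n^*)=o(\log n)$, locally uniformly in $x>0$.
\item $\displaystyle\lim_{C\to\infty}\liminf_{n\to\infty}\inf_{Ct_n^*\le t\le3/4}\frac{k_n^*}{\log n}\,\frac{\Psi(t)}{nt}=\infty$.
\end{enumerate}
\end{assA}

\begin{remark}\label{rem:A}\
\begin{enumerate}[(a)]
\item By (A2), $k_n^*$ is the level at which about $\log n$ observations fall into bias directions. By (A3), few of them share a direction. Condition (A4) says that enough new directions appear at lower thresholds.
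\item Suppose $\varepsilon(t)\sim bt^\rho$ as $t\downarrow0$, uniformly in $n$. Suppose also that $\varepsilon(t)\ge ct^\rho$ and $p_t(\beta)\le\varepsilon(t)/n$ for all $t\le3/4$ and $\beta\notin\cS$. Then $\nu(t)\le n t^2\varepsilon(t)^2$ and $\Psi(t)\ge nt\,\varepsilon(t)\log2$. Hence (A2)--(A4) hold with $k_n^*=(n^\rho\log n/b)^{1/(1+\rho)}$.
\end{enumerate}
\end{remark}

Define $x_{\IC}:=(b_{\IC}/\rho)^{1/(1+\rho)}$, where
\begin{align*}
b_{\BICU}&=1+\tfrac12(3s^*-1)\gamma,& b_{\AIC}&=\tfrac12(s^*-1)\gamma,\\
b_{\BICL}&=1+\tfrac12(2s^*-1)\gamma,& b_{\QAIC}&=s^*\gamma/(1+\log2\pi).
\end{align*}

\begin{theorem}\label{th:high}
Suppose Assumption A holds.
\begin{enumerate}[(a)]
\item For the BICU and the BICL, w.h.p.\ $\widehat\cS=\cS$ and
\begin{equation}\label{eq:loc}
a^{-1}x_{\IC}\,k_n^*\le\hk_{\IC}\le a\,x_{\IC}\,k_n^* .
\end{equation}
\item If $(k_n^*)^2=o(n\log n)$, then \eqref{eq:loc} holds w.h.p.\ for the AIC and the QAIC. If in addition $\nu(xt_n^*)\to0$ locally uniformly, then $\widehat\cS=\cS$ w.h.p.\ for these criteria too.
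\end{enumerate}
\end{theorem}

In the situation of Remark~\ref{rem:A}(b), the BIC selects $\hk\asymp(n^\rho\log n)^{1/(1+\rho)}$ without knowing $\rho$. This is the order that minimizes $\varepsilon(k/n)+(\log n)/k$, so the criterion does trade bias against variance. Compared with \cite{BF26}, the threshold is random, the counts of bias directions need not converge or stay bounded, and the range of $s$ is unrestricted.

\section{A phase transition in the dimension}\label{sec:phase}

By Theorem~\ref{th:det}(a), the BIC can select $\hk\asymp k_n^*$ only if $2^d\ge cn/k_n^*$. We now show that this bound is sharp. As in the examples of \cite{BF25,BF26}, we append light-tailed coordinates to a regularly varying vector.

\begin{modN}
Fix $\alpha>0$ and a random vector $\Theta$ on the unit simplex of $\R^m$ for which $s^*\ge2$. Let
\[
X=(R\Theta,N_1,\dots,N_q)\in\R_+^d,\qquad d=m+q,
\]
where $R$ is Pareto$(\alpha)$, the $N_i$ are standard exponential, and $R,\Theta,N_1,\dots,N_q$ are independent.
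\end{modN}

The set $\cS$ and the probabilities $p(\beta)$ do not depend on $q$. In the next three theorems we assume Model N with $d=d_n\to\infty$ and $d_n=n^{o(1)}$, use the grid \eqref{eq:grid}, and put
\begin{equation}\label{eq:kstar}
\gamma:=\frac1{1+\alpha},\qquad k_n^*:=n^{\gamma}\Big(\frac{\log n}{\alpha d_n}\Big)^{1-\gamma}.
\end{equation}

\begin{theorem}\label{th:BIC}
For the BICU and the BICL the following statements hold.
\begin{enumerate}[(a)]
\item If $d_n-\frac\alpha{1+\alpha}\log_2n\to+\infty$, then w.h.p.\ $\widehat\cS=\cS$ and \eqref{eq:loc} holds with $\rho=1/\alpha$.
\item If $d_n-\frac\alpha{1+\alpha}\log_2n\to-\infty$, then $\hk\asymp n$ w.h.p.\ and $\hs\Pto\infty$.
\end{enumerate}
\end{theorem}

Across a window of bounded width in $d$, the selected number of exceedances thus drops from order $n$ to order $n^{1/(1+\alpha)}$. The Akaike-type criteria need more noise.

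\begin{theorem}\label{th:AIC}
For the AIC and the QAIC the following statements hold.
\begin{enumerate}[(a)]
\item If $\alpha\ge1$ and $d_n/\log n\to\infty$, then w.h.p.\ $\widehat\cS=\cS$ and \eqref{eq:loc} holds with $\rho=1/\alpha$.
\item If $\alpha\ge1$, then $\limsup\P(\hs=s^*)<1$ along any subsequence on which $d_n=O(\log n)$.
\item If $\alpha<1$, then $\hs<s^*$ w.h.p.
\item If $d_n/\log_2n\to\delta\in[0,\infty]$, then
\[
\frac{\log\hk}{\log n}\Pto
\begin{cases}
1/2,&\alpha\le1,\\
(1+\delta)/2,&\alpha>1,\ \delta<(\alpha-1)/(\alpha+1),\\
1/(1+\alpha),&\alpha>1,\ \delta>(\alpha-1)/(\alpha+1).
\end{cases}
\]
\end{enumerate}
\end{theorem}

The failure in (c) comes from a lack of bias. No bias direction is observed at the selected threshold, and the criteria never choose $s=r$ when $r\ge2$.

\begin{theorem}\label{th:MSE}
For the MSEIC, $\hs\Pto\infty$.
\end{theorem}

Since $d_n$ may grow arbitrarily slowly, we also obtain a statement in fixed dimension.

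\begin{corollary}\label{cor}
In Model N with the grid \eqref{eq:grid} and any sufficiently large fixed $d$, none of the five two-step procedures is consistent.
\end{corollary}

\section{Conclusion}\label{sec:con}

Whether threshold selection by information criteria responds to bias depends on the number of directions available to the bias. In fixed dimension the order of the selected threshold is the same for all distributions. When the bias is spread over many directions, the BIC adapts to it and recovers the extreme directions. The QAIC and the BIC, which are both consistent for bias selection in \cite{BF25}, behave quite differently once they choose their own thresholds.

The results of Sections~\ref{sec:high} and~\ref{sec:phase} are asymptotic and are proved for geometric grids and fixed $s^*$. We have not treated the grid of all integers in high dimension, a growing number of extreme directions, or the critical window in Theorem~\ref{th:BIC}.

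\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:occ} and auxiliary results}

Let $h(i):=\log(i!\,e^i/i^i)$. Stirling's bounds give $\frac12\log(2\pi i)\le h(i)\le1+\frac12\log i$ for $i\ge1$; moreover $1\le h(i)\le i$. Substitution yields
\begin{equation}\label{eq:ell}
\ell_k(s)=\sum_{j\le r}h(T_j)-h(k)+D_s,\qquad D_s:=\sum_{j>s}T_j\log\frac{T_j}{\oT_s}\ge0,
\end{equation}
with $D_{r-1}=D_r=0$. Write $\BIC_k(s)=2\ell_k(s)+\pen(s)$. Since $r,T_1\le k$, both Bayesian penalties satisfy
\begin{equation}\label{eq:pen}
0\le\pen(s)\le3s\log k,\qquad\pen(s+1)-\pen(s)\ge\log(k/2\pi).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:occ}]
The likelihood is a probability, so $\ell_k(s)\ge0$. By \eqref{eq:ell}, $\ell_k(s)\ge\frac12(H-\log k)-1$ for all $s$, and $\ell_k(s)\le\frac12(H-\log k)+r$ for $s=\max(1,r-1)$. This gives (a). It also gives (c), by \eqref{eq:H}, \eqref{eq:pen} and $\log n>2$. The lower bound in (b) follows from $(r-s)\log\oT_s\ge\sum_{j>s}\log T_j$. For the upper bounds in (b) and (d), take $s=r$.
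\end{proof}

The two functions of $y$ in the next proof also appear in \cite[Theorems 3.2 and 3.4]{BF26}, where they determine consistency in the limit. We need them in finite-sample inequalities.

\begin{lemma}\label{lem:step}
Let $s<r$ and $y:=T_{s+1}/\oT_s$.
\begin{enumerate}[(a)]
\item If $y\ge4$, then $s$ minimizes neither $\AIC_k$ nor $\QAIC_k$.
\item If $y\ge e^2$ and $T_{s+1}>2(s+1)\log n$, then $s$ does not minimize $\BIC_k$.
\item If $y\ge2$ and $yT_{s+1}>8r$, then $s$ does not minimize $\MSEIC_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $y\le r-s$, we have $s+1\le r-1$ in each case. The minima
\[
D_s=\min_{z>0}\sum_{j>s}\Big(T_j\log\frac{T_j}z-T_j+z\Big),\qquad
(r-s)\log\oT_s=\min_{z>0}\sum_{j>s}\Big(\log z+\frac{T_j}z-1\Big)
\]
are attained at $z=\oT_s$. Splitting off the term $j=s+1$ gives
\[
D_s-D_{s+1}\ge\oT_s(y\log y-y+1),\qquad\QAIC_k(s)-\QAIC_k(s+1)\ge y-\log y-2 .
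\]
For $y\ge4$ the first bound exceeds $1$ and the second is positive, which proves (a). For $y\ge e^2$ the first is at least $T_{s+1}$, and (b) follows from \eqref{eq:pen}. In case (c), $\MSEIC_k(s)\ge yT_{s+1}/4>2r=\MSEIC_k(r)$.
\end{proof}

Let $t_k$ be the survival function of $\|X\|$ evaluated at $\|X_{(k+1)}\|$. It is the $(k+1)$-th smallest of $n$ independent uniform variables. Chernoff's bound shows that for every $\eta>0$, w.h.p.
\begin{equation}\label{eq:tk}
|nt_k/k-1|\le1/\log n\quad\text{for all }n^\eta\le k<n .
\end{equation}
Given $t_k$, the $k$ largest observations in random order are i.i.d.\ with the law of $X$ given $\|X\|>u(t_k)$. The counts are therefore conditionally multinomial with parameters $k$ and $p_{t_k}$. Below, conditional probabilities are always bounded for values of $t_k$ that satisfy \eqref{eq:tk}.

The next lemma is a standard type of bound for occupancy statistics; see \cite{BBO} for related results.

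\begin{lemma}\label{lem:conc}
Let $g(x)$ be one of $x$, $\min(1,x)$, $\log(1+x)$, and let $\mathcal B$ be a set of directions, which may depend on $t_k$. Put $W=\sum_{\beta\in\mathcal B}g(T_\beta(k))$ and $w=\sum_{\beta\in\mathcal B}g(kp_{t_k}(\beta))$. Then for $z\ge0$,
\[
\P\big(W\notin[w/8-z,\,2w+z]\mid t_k\big)\le2e^{-z-w/32}.
\]
\end{lemma}

\begin{proof}
We work conditionally on $t_k$. Deleting one observation decreases $W$ by a number in $[0,1]$, and by concavity these $k$ decrements sum to at most $W$. For such self-bounding functions, $\log\E e^{\theta W}\le(e^\theta-1)\E W$ for all real $\theta$ \cite[Theorem 6.12]{BLM}. Taking $\theta=\pm1$ shows that each of the events $W\ge2\E W+z$ and $W\le\E W/2-z$ has probability at most $e^{-z-\E W/8}$.

It remains to show $w/4\le\E W\le w$. The upper bound is Jensen's inequality. Let $T$ be binomial with mean $v$. If $v\le1$, then $\E g(T)\ge(1-e^{-v})\log2\ge g(v)/4$. If $v>1$, then $\P(T\ge\lfloor v\rfloor)\ge1/2$ by \cite{KB}, so $\E g(T)\ge g(v/2)/2\ge g(v)/4$.
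\end{proof}

For $W=H(k)$ we have $w\ge\log(1+k)$. A union bound over the grid \eqref{eq:grid} therefore shows that for every $\eta>0$, w.h.p.
\begin{equation}\label{eq:HPsi}
\frac{H(k)}k\ge\frac{\Psi(t_k)}{10\,nt_k}\quad\text{for all }k\in K_n\text{ with }k\ge n^\eta .
\end{equation}

\subsection{Proofs of Section~\ref{sec:fixed}}

\begin{proof}[Proof of Theorem~\ref{th:det}]
(a) Compare $\hk$ with $k_1=\max K$. Proposition~\ref{prop:occ} and $r\le2^d-1$ give
\[
\frac{2\log n}{\hk_{\BIC}}\le\frac{7\cdot2^d\log n}{k_1},\qquad
\frac n{\hk_{\MSEIC}}\le2(2^d-1)+\frac n{k_1}\le\frac{2^{d+1}n}{k_1}.
\]
(b) For both criteria, $\max(1/k,k/n)\le G(k)\le2^{d+1}(\log n)/k+k/n$. At a candidate in the given interval, the upper bound is at most $M\sqrt{(\log n)/n}$. Hence so are $1/\hk$ and $\hk/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
By Theorem~\ref{th:det}(b), $\hk\in I_n:=[\sqrt n/\log n,\sqrt n\log n]$ for large $n$. Apply Lemma~\ref{lem:conc} to each single count, with $z=2\log n$. A union bound gives, w.h.p.\ and uniformly in $k\in I_n$,
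\[
H(k)=\sum_\beta\log(1+kp_{t_k}(\beta))+O(\log\log n),\qquad t_k=n^{-1/2+o(1)} .
\]
Each of the $s^*\ge2$ extreme directions contributes $(\frac12+o(1))\log n$. By Proposition~\ref{prop:occ}, $G(k)\ge(\frac14+o(1))(\log n)/k$ on $I_n$. Since $G(\hk)\le M\sqrt{(\log n)/n}$, part (a) follows.

Under the hypothesis of (b), $H(k)=(\sigma/2+o(1))\log n$ uniformly on $I_n$. For $k=x\sqrt{n\log n}$ this gives
\[
\sqrt{n/\log n}\;G(k)=\frac{b+o(1)}x+x,
\]
with $b=(\sigma-1)/4>0$ for the AIC and $b=\sigma/4$ for the QAIC. The minimizer converges to $\sqrt b$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:high}}

Write $k^*=k_n^*$. For the AIC and the QAIC we assume $(k^*)^2=o(n\log n)$.

\medskip\noindent\textbf{Step 1: $k$ of order $k^*$.} Fix $C>1$. The number of grid points $k=xk^*$ with $x\in[1/C,C]$ is bounded, so it suffices to treat one at a time. Let $Q:=\sum_{\beta\notin\cS}T_\beta(T_\beta-1)$. Then $\E[Q\mid t_k]\le(1+o(1))\nu(t_k)$. By (A1)--(A3),
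\[
\min_{\beta\in\cS}T_\beta\ge c_0k/8\ \text{ w.h.p.},\qquad B=(x^{1+\rho}+o_\P(1))\log n,\qquad Q=o_\P(\log n).
\]
In particular, w.h.p.\ the $s^*$ largest counts are those of $\cS$ and $r>s^*$. On this event,
\begin{equation}\label{eq:Q}
\begin{gathered}
B-Q\le r-s^*\le\sum_{j>s^*}h(T_j)\le B,\qquad
0\le D_{s^*}\le\sum_{j>s^*}T_j\log T_j\le Q,\\
0\le(r-s^*)\log\oT_{s^*}\le B-(r-s^*)\le Q .
\end{gathered}
\end{equation}
For $s<s^*$ we have $T_{s+1}\ge c_0k/8$ and $T_{s+1}/\oT_s\ge c_0(r-s)/8\Pto\infty$. By Lemma~\ref{lem:step}, w.h.p.\ none of the four criteria selects such an $s$. For $s>s^*$, \eqref{eq:pen} and \eqref{eq:Q} give
\[
\BIC_k(s)-\BIC_k(s^*)\ge\log(k/2\pi)-2Q,
\]
while the corresponding differences for the AIC and the QAIC are at least $1-Q$. Hence w.h.p.\ the BIC selects $\cS$ at level $k$. So do the AIC and the QAIC if $\nu\to0$, because then $Q=0$ w.h.p. In every case $\min_s\IC_k(s)=\IC_k(s^*)+o_\P(\log n)$.

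Since $\log k\sim\gamma\log n$, we obtain from \eqref{eq:ell} and \eqref{eq:Q} that
\begin{align*}
\ell_k(s^*)&=\big(\tfrac12(s^*-1)\gamma+x^{1+\rho}+o_\P(1)\big)\log n,\\
\QAIC_k(s^*)&=\big(s^*\gamma+(1+\log2\pi)x^{1+\rho}+o_\P(1)\big)\log n .
\end{align*}
Moreover, $\pen(s^*)/\log n$ tends in probability to $2s^*\gamma$ for the BICU and to $s^*\gamma$ for the BICL. For the AIC and the QAIC, $k/n=o((\log n)/k^*)$. Therefore
\begin{equation}\label{eq:lim}
\frac{k^*}{\log n}G_{\IC}(k)=v_{\IC}f(x)+o_\P(1),\qquad f(x):=\frac{b_{\IC}}x+x^\rho,
\end{equation}
where $v_{\BIC}=2$, $v_{\AIC}=1$ and $v_{\QAIC}=(1+\log2\pi)/2$.

\medskip\noindent\textbf{Step 2: small $k$.} This step uses only (A1). By Lemma~\ref{lem:conc}, w.h.p.\ $T_2\ge c_0k/8$ at all grid points in $[k^*/(\log n)^2,k^*]$. At these points $H-\log k\ge\frac\gamma2\log n$, so $G(k)\ge\gamma(\log n)/(4k)$ by Proposition~\ref{prop:occ}. At smaller points, $G(k)\ge1/k\ge(\log n)^2/k^*$. Thus w.h.p.
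\[
\frac{k^*}{\log n}G(k)\ge\frac{\gamma C}4\quad\text{for all grid points }k\le k^*/C .
\]

\medskip\noindent\textbf{Step 3: large $k$.} All four criteria satisfy $G(k)\ge(H-\log k)/(2k)$. By \eqref{eq:HPsi}, w.h.p.\ all grid points $k\ge Ck^*$ satisfy
\[
\frac{k^*}{\log n}G(k)\ge\frac1{20}\,\frac{k^*}{\log n}\,\frac{\Psi(t_k)}{nt_k}-\frac12,\qquad t_k\in[Ct_n^*/2,\,3/4].
\]
By (A4), the right-hand side exceeds any given constant if $C$ and then $n$ are large.

\medskip\noindent\textbf{Step 4: conclusion.} There is a grid point in $[k^*,2ak^*]$. Steps 1--3 therefore show that $\hk/k^*\in[1/C,C]$ w.h.p.\ for a large fixed $C$, and Step 1 gives the assertions about $\widehat\cS$. The function $f$ is strictly decreasing on $(0,x_{\IC}]$ and strictly increasing on $[x_{\IC},\infty)$. Hence $f(x)-f(x/a)$ is bounded away from zero on $[ax_{\IC},C]$, and so is $f(x)-f(ax)$ on $[1/C,x_{\IC}/a]$. By \eqref{eq:lim}, applied with $2aC$ in place of $C$, w.h.p.\ every grid point in these two ranges has a neighbour with a smaller value of $G$. This proves \eqref{eq:loc}. \qed

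\subsection{Proofs of Section~\ref{sec:phase}}

We first prove three lemmas, under Model N with $q\to\infty$ and $q=n^{o(1)}$. A \emph{$j$-direction} is a direction that contains exactly $j$ noise coordinates. We put $\mu=\mu(t):=n\,u(t)^{-\alpha-1}$.

\begin{lemma}\label{lem:model}
The following statements hold for large $n$, uniformly in $0<t\le3/4$.
\begin{enumerate}[(a)]
\item $\mu=n^{1+o(1)}t^{1+1/\alpha}$ and $nt\,\varepsilon(t)\le q^C\mu$.
\item For each $1\le j\le q/2$ there are $\binom qj$ different $j$-directions with $e_t(\beta)\ge c\mu/\binom qj$.
\item Let $\eta>0$. Uniformly in $t\le n^{-\eta}$,
\[
u(t)\sim t^{-1/\alpha},\qquad nt\,\varepsilon(t)\sim\alpha q\mu,\qquad\nu(t)\le C\mu^2,\qquad p_t(\beta)\to p(\beta)\quad(\beta\in\cS),
\]
and the sum of $e_t(\beta)$ over all $q$-directions is at least $c\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=u(t)$. By the law of large numbers, $u\ge3q/4$ for large $q$. On $\{\|X\|>u\}$, let $J$ be the number of noise coordinates in $\beta(X,u)$, and put $P_j:=\P(\|X\|>u,J=j)$.

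\medskip\noindent\textbf{Step 1: reduction to the $P_j$.} If $J=0$, then $R>u$ and $\beta(X,u)=\beta(R\Theta,u)$. Given $R>u$, the latter direction has law $p$. Directions with $J\ge1$ are not extreme. Hence
\begin{equation}\label{eq:red}
t\varepsilon(t)=\sum_{j\ge1}P_j,\qquad u^{-\alpha}p(\beta)-t\varepsilon(t)\le tp_t(\beta)\le u^{-\alpha}p(\beta)\quad(\beta\in\cS).
\end{equation}
By exchangeability, the probability of a $j$-direction depends only on its intersection with $\{1,\dots,m\}$. Every $j$-direction therefore has $e_t(\beta)\le nP_j/\binom qj$, and at least $\binom qj$ of them have $e_t(\beta)\ge2^{-m}nP_j/\binom qj$.

\medskip\noindent\textbf{Step 2: the event $J=j$.} Let $N_{(1)}>\dots>N_{(q)}$ be the ordered noise and $N_{(q+1)}:=0$. By R\'enyi's representation, the variables $E_j:=j(N_{(j)}-N_{(j+1)})$ are i.i.d.\ standard exponential. Also
\[
\Gamma_j:=E_1+\dots+E_j=\sum_{i\le q}(N_i-N_{(j+1)})_+,\qquad\E N_{(j)}\le1+\log(q/j).
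\]
On $\{\Gamma_j<u\}$, for $0\le j\le q$, define $R_j$ by
\[
F_j(R_j)=u-\Gamma_j,\qquad F_j(y):=\sum_{i\le m}(y\Theta_i-N_{(j+1)})_+ .
\]
For $j<q$, the event $\{\|X\|>u,J\le j\}$ means $\sum_i(X_i-N_{(j+1)})_+\ge u$, that is, $R\ge R_j$. Also $\|X\|>u$ means $R>R_q$. Thus on $\{\Gamma_j<u\}$ and up to a null set,
\begin{equation}\label{eq:int}
\{\|X\|>u,\ J=j\}=\{R_j\le R<R_{j-1}\},\qquad j\ge1 .
\end{equation}
Since $y-mN_{(j+1)}\le F_j(y)\le y$, we have
\begin{equation}\label{eq:Rj}
u-\Gamma_j\le R_j\le u-\Gamma_j+mN_{(j+1)} .
\end{equation}
The function $F_j$ is nondecreasing and $1$-Lipschitz, and $F_j(R_{j-1})\ge F_{j-1}(R_{j-1})=F_j(R_j)+E_j$. Together with \eqref{eq:Rj}, this gives
\begin{equation}\label{eq:gap}
E_j\le R_{j-1}-R_j\le E_j+mN_{(j)},\qquad\Gamma_q\le R_0-R_q\le\Gamma_q+mN_{(1)} .
\end{equation}

\medskip\noindent\textbf{Step 3: proof of (b).} For $1\le j\le q/2$, the event $\{\Gamma_j\le2q/3,\ E_j\ge1,\ N_{(1)}\le q\}$ has probability at least $e^{-1}-o(1)$. On it, $1\le R_j\le(1+2m)u$ and $R_{j-1}\ge R_j+1$. As $R$ is independent of $(R_j,R_{j-1})$, \eqref{eq:int} gives $P_j\ge cu^{-\alpha-1}$. Now apply Step 1.

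\medskip\noindent\textbf{Step 4: proof of (a) and (c).} Suppose first that $u\ge q^3$. This covers $t\le n^{-\eta}$, because $t\ge u^{-\alpha}$. We have
\[
\P(\Gamma_q>\sqrt u)\le2^qe^{-\sqrt u/2}\le e^{-\sqrt u/4}.
\]
On $\{\Gamma_q\le\sqrt u\}$, all $R_j$ lie within $m\sqrt u$ of $u$, where the density of $R$ is $(1+o(1))\alpha u^{-\alpha-1}$. Integrating \eqref{eq:int} and using \eqref{eq:gap}, we obtain $t\sim u^{-\alpha}$ and
\[
\sum_{j\ge1}P_j\sim\alpha qu^{-\alpha-1},\qquad cu^{-\alpha-1}\le P_j\le C\big(1+\log(q/j)\big)u^{-\alpha-1}\quad(1\le j\le q).
\]
By Step 1,
\[
\nu(t)\le C\mu^2\sum_{j=1}^q\big(1+\log(q/j)\big)^2\Big/\binom qj\le C\mu^2 .
\]
With \eqref{eq:red}, this proves (c), and also (a) when $u\ge q^3$. If $u<q^3$, then $t\ge q^{-3\alpha}$ and $nq^{-3\alpha-3}\le\mu\le n$, so (a) is immediate.
\end{proof}

Let $t^*=k^*/n$ with $k^*$ from \eqref{eq:kstar}. In the range of Lemma~\ref{lem:model}(c),
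\begin{equation}\label{eq:mu}
\mu(xt^*)\sim x^{1+1/\alpha}\frac{\log n}{\alpha q}.
\end{equation}
Hence (A1) and (A2) always hold, with $\rho=1/\alpha$, and $\nu(xt^*)=O((\log n/q)^2)$ locally uniformly.

Next put $\Phi(t):=\sum_{\beta\notin\cS}\min(1,e_t(\beta))$, so that $\Psi\ge\Phi\log2$. We have $\sum_{1\le j\le q/2}\binom qj\ge2^{q-2}$, and $\binom qj\ge2^{q/4}$ for $q/4\le j\le q/2$. Lemma~\ref{lem:model}(b) therefore yields
\begin{equation}\label{eq:Phi}
\Phi\ge c\min(\mu,2^q),\qquad\Phi\ge cq\min(\mu,2^{q/4}),\qquad\Psi\ge c\,2^q\log(1+\mu/2^q).
\end{equation}

\begin{lemma}\label{lem:Psi}
Let $\Lambda_n:=2^qk^*/n$. There is $\eta>0$ such that for large $n$ and all $t=xt^*\in[t^*,3/4]$,
\[
\frac{k^*}{\log n}\,\frac{\Psi(t)}{nt}\ge c\min\Big\{x^{1/\alpha},\ n^\eta,\ \frac{\Lambda_n}{\sqrt t}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $\xi=(1-\gamma)/4$. Choose $\eta_1>0$ with $(1+1/\alpha)\eta_1<\xi/4$, and let $\eta=\frac14\min(\eta_1/\alpha,\gamma)$. The bound by the third term is equivalent to $\Psi\ge c\,2^q\sqrt t\log n$.

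Suppose $x\le n^{\eta_1}$. Then $t\le n^{-3\xi}$, and $\mu\le n^{\xi/4}$ by \eqref{eq:mu}. If $2^q\ge n^\xi$, then \eqref{eq:Phi} gives $\Psi\ge cq\mu$, which is the bound by the first term. If $2^q<n^\xi$, then $2^q\sqrt t\log n\le1\le\log(1+nt)\le\Psi$.

Suppose $x>n^{\eta_1}$. By Lemma~\ref{lem:model}(a) and $(t^*)^{1/\alpha}=n^{-\gamma+o(1)}$,
\[
\frac\mu{nt}=n^{-\gamma+o(1)}x^{1/\alpha}\ge n^\eta\frac{\log n}{k^*}.
\]
If $2^q\ge n^{1-\gamma/2}$, then $2^q/(nt)$ obeys the same lower bound. If $t\le(\log n)^{-2}$, then $2^q\ge2^q\sqrt t\log n$. In both cases the claim follows from $\Psi\ge c\min(\mu,2^q)$. In the remaining case $\mu/2^q\ge n^{\gamma/2+o(1)}$, and the last bound in \eqref{eq:Phi} gives $\Psi\ge c\,2^q\log n$.
\end{proof}

\begin{lemma}\label{lem:over}
Let $\eta>0$ and $s_0\in\mathbb N$. W.h.p., at every $k\in K_n$ with $k\ge n^{\gamma+\eta}$, none of the five criteria is minimized by any $s\le s_0$.
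\end{lemma}

\begin{proof}
By Lemma~\ref{lem:model}(a), $\mu=\mu(t_k)\ge n^\eta$. Apply Lemma~\ref{lem:conc} to $B$ with $z=\mu$, and to each of the $1$-directions and $j_0$-directions of Lemma~\ref{lem:model}(b), where $j_0$ is fixed. There are $n^{o(1)}$ events, and each fails with probability at most $2\exp(-n^{\eta/2})$. So w.h.p., for all $k$ in question,
\[
B\le q^{C_1}\mu,\qquad T_q\ge c\mu/q,\qquad r\ge\binom q{j_0},
\]
with $C_1$ independent of $j_0$. Take $j_0>C_1+3$. For $s\le s_0$ and large $n$ we have $T_{s+1}\ge T_q\ge n^{\eta/2}$ and
\[
\sum_{j>s}T_j\le s^*T_{s+1}+B\le q^{C_1+2}\,T_{s+1}.
\]
Thus $y=T_{s+1}/\oT_s\ge\frac12rq^{-C_1-2}\to\infty$ and $yT_{s+1}/r\to\infty$. All three parts of Lemma~\ref{lem:step} apply.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:BIC}]
We have $\Lambda_n\asymp2^qn^{\gamma-1}(\log n/q)^{1-\gamma}$. The last factor is always $n^{o(1)}$, and it is of order one when $(1-\gamma)/2\le q/\log_2n\le2$. Hence $\Lambda_n\to\infty$ in case (a) and $\Lambda_n\to0$ in case (b).

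(a) Here $q\ge c\log n$, so (A3) holds. Lemma~\ref{lem:Psi} gives (A4), and Theorem~\ref{th:high}(a) applies.

(b) By Theorem~\ref{th:det}(a), $\hk/k^*\ge c/\Lambda_n\to\infty$. Put $t=t_{\hk}$. Proposition~\ref{prop:occ}(c), \eqref{eq:HPsi} and Lemma~\ref{lem:Psi} show that w.h.p.
\[
c\min\Big\{(t/t^*)^{1/\alpha},\ n^\eta,\ \frac{\Lambda_n}{\sqrt t}\Big\}
\le\frac{k^*}{\log n}G_{\BIC}(\hk)\le\frac{k^*}{\log n}G_{\BIC}(\max K_n)\le C\Lambda_n .
\]
The first two terms in the minimum diverge, while $\Lambda_n\to0$. Therefore $t\ge c$, and so $\hk\ge cn$, w.h.p. Lemma~\ref{lem:over} gives $\hs\Pto\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:AIC}]
The ratio $(k^*)^2/(n\log n)$ equals $1/d_n$ for $\alpha=1$ and $n^{2\gamma-1+o(1)}$ for $\alpha>1$. In both cases it tends to zero.

\medskip\noindent(a) Assumption A holds by the proof of Theorem~\ref{th:BIC}(a), and $\nu(xt^*)\to0$. Apply Theorem~\ref{th:high}(b).

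\medskip\noindent(b) We work along the subsequence.

\medskip\noindent\textbf{Step 1: reduction.} At a grid point $k\asymp k^*$ we have $B\le C\log n$ w.h.p. Since $H\le s^*\log n+B$ and $r\le s^*+B$, it follows that $G(k)\le C(\log n)/k^*$. Step 2 of the proof of Theorem~\ref{th:high} then gives $\hk\ge c_1k^*$ w.h.p., for some $c_1>0$. Let $I:=K_n\cap[c_1k^*,n^{(1+\gamma)/2}]$. By Lemmas~\ref{lem:over} and~\ref{lem:step}(a), it suffices to show that
\begin{equation}\label{eq:goal}
\liminf\P\big(r>s^*\text{ and }T_{s^*+1}\ge4\oT_{s^*}\text{ for all }k\in I\big)>0 .
\end{equation}
Put $\mu_k:=n(k/n)^{1+1/\alpha}\sim\mu(t_k)$. These numbers grow geometrically along $I$. They are bounded away from zero, by \eqref{eq:mu} and $q=O(\log n)$.

\medskip\noindent\textbf{Step 2: the mean count.} We claim that w.h.p., for all $k\in I$,
\[
\min_{\beta\in\cS}T_\beta\ge ck,\qquad B\le Cq\mu_k=o(k),\qquad r-s^*\ge cq\min(\mu_k,q).
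\]
By Lemma~\ref{lem:conc}, the first two inequalities fail with probability at most $Ce^{-ck}+2e^{-cq\mu_k}$. If $\mu_k\le q^4$, then $\Phi(t_k)\ge cq\mu_k$ by \eqref{eq:Phi}, so $cq\mu_k$ bias directions are observed except with probability $2e^{-cq\mu_k}$. If $\mu_k>q^4$, then all $\binom q2$ directions of Lemma~\ref{lem:model}(b) with $j=2$ are observed, except with probability
\[
q^2e^{-c\mu_k/q^2}\le\sqrt{\mu_k}\,e^{-c\sqrt{\mu_k}}.
\]
The sum of these bounds over $I$ tends to zero, which proves the claim. Consequently w.h.p.\ $\oT_{s^*}=B/(r-s^*)\le C_2\max(1,\mu_k/q)$ on $I$.

\medskip\noindent\textbf{Step 3: the largest count.} Let $k'$ be the grid point preceding $k$. Let $Y_k$ be the number of observations of rank $k'+2,\dots,k$ whose direction at level $u=u(t_k)$ is a $q$-direction. There are $2^m$ such directions, so $T_{s^*+1}\ge2^{-m}Y_k$ on the event of Step 2.

Given $(t_k)_{k\in K_n}$, these blocks of observations are independent. In random order, block $k$ consists of $k-k'-1\asymp k$ i.i.d.\ copies of $X$ conditioned on $u<\|X\|<u(t_{k'})$, and $u(t_{k'})\ge(1+c)u$. If $J\ge1$, then $\lambda<N_{(1)}$ and hence $\|X\|\le u+dN_{(1)}$. The restriction $\|X\|<u(t_{k'})$ therefore reduces $P_q$ by at most $qe^{-cu/d}=o(u^{-\alpha-1})$. By Lemma~\ref{lem:model}(c), the $Y_k$ are conditionally independent binomial variables with means at least $c\mu_k$.

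Consider the events $Y_k\ge2^{m+2}C_2\max(1,\mu_k/q)$. There is a constant $\mu_0$ such that for $\mu_k\ge\mu_0$ and large $q$, their conditional probabilities are at least $1-2e^{-c\mu_k}\ge1/2$. Only boundedly many $k\in I$ have $\mu_k<\mu_0$. For these, the probabilities are bounded away from zero by the Poisson approximation. The product over $I$ is thus bounded away from zero, which proves \eqref{eq:goal}.

\medskip\noindent(c) Let $\alpha<1$. By Lemma~\ref{lem:model}(a), $\E[B(k)\mid t_k]\le n^{(1-1/\alpha)/2+o(1)}$ for grid points in $[\sqrt n/(\log n)^2,\sqrt n(\log n)^2]$. So w.h.p.\ $B(k)=0$ and $r(k)\le s^*$ at all of them. Evaluating $G$ at $k\asymp\sqrt n$ gives
\[
\max(1/\hk,\hk/n)\le G(\hk)\le C(\log n)/\sqrt n ,
\]
so $\hk$ lies in this interval. Both criteria satisfy $\IC_k(r)=\IC_k(r-1)+1$ when $r\ge2$. Hence $\hs\le\max(1,r-1)<s^*$.

\medskip\noindent(d) Write $k=n^\theta$, and put
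\[
\chi(\theta):=\min\Big\{\delta,\frac{(\theta-\gamma)_+}{1-\gamma}\Big\},\qquad\psi(\theta):=\max\{\chi(\theta)-\theta,\ \theta-1\}.
\]
For $\theta\ge\gamma/2$ we have $\mu=\mu(t_k)=n^{(\theta-\gamma)/(1-\gamma)+o(1)}$. By Lemma~\ref{lem:conc} with $z=\log n$, Lemma~\ref{lem:model}(a) and \eqref{eq:Phi}, w.h.p.\ all such grid points satisfy
\[
\max\{1,\,c\min(\mu,2^q)-\log n\}\le r(k)\le\min\{2^d,\ s^*+q^C\mu+\log n\}.
\]
Thus $r(k)=n^{\chi(\theta)+o(1)}$, and Proposition~\ref{prop:occ} gives $G(k)=n^{\psi(\theta)+o(1)}$ uniformly. Points with $\theta<\gamma/2$ are not selected, since there $G(k)\ge n^{-\gamma/2}$, whereas $\min\psi\le-\min(\gamma,1/2)<-\gamma/2$.

It remains to minimize the continuous function $\psi$ on $[0,1]$. If $\alpha\le1$, then $\chi(1/2)=0$ and $\psi(\theta)\ge\max(-\theta,\theta-1)$, so the unique minimizer is $1/2$. If $\alpha>1$, then $\psi(\theta)=-\theta$ for $\theta\le\gamma$, and
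\[
\psi(\theta)=\min\big\{\max(\delta-\theta,\theta-1),\ (\theta-1)/\alpha\big\},\qquad\theta\ge\gamma .
\]
The first expression is at least $(\delta-1)/2$, with equality only at $\theta=(1+\delta)/2$. The second is at least $-\gamma$, with equality only at $\theta=\gamma$. Finally, $(\delta-1)/2<-\gamma$ if and only if $\delta<(\alpha-1)/(\alpha+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:MSE}]
Choose $\theta\in(\gamma,1)$ with $(\theta-\gamma)/(1-\gamma)<1-\theta$, and a grid point $k_0\asymp n^\theta$. By Lemma~\ref{lem:model}(a), $r(k_0)\le s^*+B(k_0)=o_\P(n/k_0)$. Proposition~\ref{prop:occ}(d) gives $n/\hk\le G_{\MSEIC}(k_0)\le2n/k_0$ w.h.p. Hence $\hk\ge k_0/2$ w.h.p., and Lemma~\ref{lem:over} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose one of the procedures is consistent for each of the dimensions $d^{(1)}<d^{(2)}<\cdots$. Choose $n_1<n_2<\cdots$ with $\log n_i\ge i\,d^{(i)}$ such that $\P(\hs=s^*)\ge1-1/i$ in dimension $d^{(i)}$ at sample size $n_i$. Put $d_n=d^{(i)}$ for $n_i\le n<n_{i+1}$. Then $d_n\to\infty$, $d_n=o(\log n)$ and $\limsup_n\P(\hs=s^*)=1$. This contradicts Theorem~\ref{th:BIC}(b), Theorem~\ref{th:AIC}(b,c) or Theorem~\ref{th:MSE}.
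\end{proof}

\end{document}
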